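\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Flow Isolation with Statistical Multiplexing: Minimax-Optimal Scheduling for Every Stationary Ergodic Group of Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station can protect flows from one another by partitioning its bandwidth, or drop fewer packets by pooling it. We determine how much of the gain from pooling can be guaranteed when an unknown set of flows, of any size, behaves arbitrarily. Our model has divisible packets, hard per-flow deadlines, and finitely many arrival sizes and positive channel rates. We construct one causal policy that uses no traffic statistics and protects all jointly stationary ergodic groups of flows at once. A group's long-run weighted drop rate is at most its optimal rate in the worst system built from exact copies of its own members. No causal policy offers a better guarantee over systems of all sizes.

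Consider $h$ independent flows with i.i.d.\ arrivals at their contracted rates, a common variance-to-mean ratio, a constant channel and a common deadline $d$. Uniformly in $h$, their guarantee is within a factor $1+O(\log d/d)$ of the optimum on a slice reserved for them, whereas a static partition drops about $h$ times as much. The optimal policy is expensive to compute. When all flows share a channel and a deadline, we also give an approximate policy that uses a single FIFO queue.
\end{abstract}

\section{Introduction}

A 5G base station (gNodeB) carries flows that belong to different customers, each with a contracted share of the bandwidth and a delay budget. If every flow is confined to its share, no flow can harm another, but one flow drops packets while the share of another lies idle. If the shares are pooled, independent bursts cancel and far fewer packets are dropped. This \emph{statistical multiplexing gain} appears to depend on trust. A flow can time its bursts to coincide with those of others while staying within its contracted average rate.

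Prasad and Sunny \cite{prasad} study weighted packet drops at a gNodeB with bounded delay, and they offer a separate policy for each goal. Their dynamic policy aims at optimal drops and couples the flows. Their static policy isolates the flows and gives up the multiplexing gain. We ask how much of that gain a scheduler can \emph{guarantee} when it does not know which flows to trust.

For one flow, the answer is none. If all other flows copy its arrivals and channel, there is nothing to multiplex. For groups of flows the answer is very different, because copying one member does not hurt the others in the same way. We show that a single policy holds every stationary ergodic group to the damage that copying alone can cause. For many independent flows at their contracted rates, that damage is a small fraction of the cost of a static partition.

\subsection{Related Work}

Generalized Processor Sharing (GPS) \cite{parekh} gives each backlogged flow at least its share. Share-constrained slicing schemes \cite{zheng18,zheng19} compare the performance of slices, declared in advance, with a static partition. The trade-off between efficiency and isolation is treated as a provisioning problem in \cite{nik23}. In \cite{nik24}, anomalous slices are detected by testing their traffic against a model of normal behavior. Such a test cannot separate a flow from its copies.

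The closest idea to ours is \emph{congestion policing}. Gibbens and Kelly \cite{gibbens} price traffic by its contribution to congestion on the sample path. Briscoe \cite{briscoe} argues, with numerical examples, that limiting this contribution isolates users while retaining the benefits of multiplexing. Our results identify the best guarantee of this kind in our model and attain it.

Guarantees for a \emph{single} user against arbitrary opponents are well developed. Shenker's protective disciplines \cite{shenker} bound a user's congestion by its value when everyone sends at that user's rate. In repeated allocation without money, an agent can secure a fraction of its ideal utility \cite{gorokh,fikioris,lin}, or a floor determined by its own distribution \cite{csoka}. These mechanisms handle private values, which we do not consider. However, they rely on opponents being unable to foresee the agent's current value, and they have no queues. Approximate core equilibria for dynamic public goods are obtained in \cite{onyeze}. We know of no earlier scheduler with a matching upper and lower bound for all groups against arbitrary outsiders.

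Several of our tools are classical. Sharing a cost by dual prices is due to Owen \cite{owen}. Coalitions with multiplicities go back to Debreu and Scarf \cite{debreu} and Aubin \cite{aubin}. Our virtual queues follow Blackwell \cite{blackwell} and Neely \cite{neely}. Priority by buffer thresholds is known as partial buffer sharing \cite{kroner}.

\subsection{Our Contributions}

We work with long-run drop rates in the finite-state, divisible-packet model of Sec.~\ref{sec:model}. Our results are the following.
\begin{itemize}
\item For a stationary ergodic group $H$ with drop weights $w$, we define a value $\Gamma_H(w)$ that depends only on the group. If arbitrarily many other flows may be present, no causal policy can promise all such groups less than their values (Proposition~\ref{prop:lower}).
\item One causal policy attains $\Gamma_H(w)$ for all $H$ and $w$ simultaneously. It knows neither the groups nor their statistics, and the other flows may know the future (Proposition~\ref{prop:main}).
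\item We bound $\Gamma_H(w)$ for general and for independent flows (Propositions~\ref{prop:general} and \ref{prop:indep}). For independent, critically loaded i.i.d.\ flows with a constant channel, a common variance-to-mean ratio and a long common deadline, the full multiplexing gain survives asymptotically (Proposition~\ref{prop:free}).
\item For a common channel and deadline, a single FIFO queue attains twice the value for a shorter deadline, plus a small additive term. The deadline is shorter by a logarithmic factor times the ratio of the extreme channel rates (Proposition~\ref{prop:fifo}).
\end{itemize}

Sec.~\ref{sec:model} gives the model and the lower bound, and Sec.~\ref{sec:policy} constructs the optimal policy. Sec.~\ref{sec:price} evaluates the guarantee. Sec.~\ref{sec:fifo} presents the FIFO policy, and Sec.~\ref{sec:end} lists open questions. The proofs are in the Appendix.

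\section{System Model and Problem Formulation}\label{sec:model}

Time is slotted and the set of flows is $\N=\{1,\dots,n\}$. Flow $i$ has a share of $\alpha_i>0$ units of bandwidth. Write $\alpha_G=\sum_{i\in G}\alpha_i$, so that the gNodeB has bandwidth $\alpha_\N$.

In slot $t$, flow $i$ receives $A_i(t)\in[0,A^{max}]$ packets. One unit of bandwidth can carry $r_i(t)\in[r^{min},r^{max}]$ of its packets, where $r^{min}>0$. The \emph{state} $(A_i(t),r_i(t))$ lies in a known finite set.

A packet of flow $i$ that arrives in slot $s$ must be sent in one of the slots $s+1,\dots,s+d_i$, or be dropped. Packets and bandwidth are divisible. Let $X_i(s,t)\ge0$ be the amount that arrives in slot $s$ and is sent in slot $t$. The drops and the bandwidth used are
\[
D_i(s)=A_i(s)-\sum_tX_i(s,t)\ge 0,\qquad R_i(t)=\frac{1}{r_i(t)}\sum_sX_i(s,t).
\]
A policy must satisfy $\sum_iR_i(t)\le\alpha_\N$ in every slot. It is \emph{causal} if its decisions in slot $t$ use only the states up to slot $t$.

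A nonempty group $H\subseteq\N$ is \emph{regular} if the joint state process of its members is stationary and ergodic. Nothing is assumed about the states of the other flows. They may depend on the policy and on the entire future of $H$. For weights $w\in\mathbb{R}_+^H$, the quantity of interest is
\[
\overline D_H(w)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i\in H}w_iD_i(t).
\]
We seek one policy that makes it small for every regular $H$ and every $w$. Throughout, $h=|H|$ and $\alpha_{min}=\min_{i\in H}\alpha_i$.

\noindent\textbf{Remark}: \textit{Unlike \cite{prasad}, we prescribe the delay bounds and allow flow-dependent channels. We also treat isolation as a guarantee on performance, so decisions for one flow may depend on the others. The flows outside $H$ may be closed-loop sources with any feedback delay.}

\subsection{The Replication Value}

A \emph{$W$-slot plan} $x_i$ for flow $i$ is a deterministic causal rule that specifies $X_i(s,t)$, $1\le s<t\le W$, for every sequence of states. It respects the deadline and the arrivals, but has no bandwidth limit. Whatever it has not sent by slot $W$ counts as dropped. We write $D_i[x_i]$ for its total drops and $R_i[x_i](t)$ for its bandwidth. The plans form a polytope that contains $0$, and both quantities are affine in $x_i$.

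A \emph{group plan} $x=(x_i)_{i\in H}$ consists of plans that observe only the states of $H$. Its \emph{cost} is $W^{-1}\E\sum_{i\in H}w_iD_i[x_i]$. For a nonzero $c\in\mathbb{R}_+^H$, it is \emph{$c$-feasible} if
\begin{equation}\label{eq:feas}
\sum_{i\in H}c_i\big(R_i[x_i](t)-\alpha_i\big)\le0
\end{equation}
for every slot and every sequence of states. For integer $c$, this is the bandwidth constraint of a system with $c_i$ exact copies of each flow $i$.

Let $J(c,w)$ be the infimum of the cost over all $W$ and all $c$-feasible group plans. The \emph{replication value} of $H$ is
\[
\Gamma_H(w)=\sup_{c\ge0,\ c\ne0}J(c,w).
\]

\begin{prop}\label{prop:lower}
Fix a regular group $H$, weights $w$ and $\delta>0$. There is a finite system of flows in which every causal policy, even a randomized one that knows all statistics, satisfies
\[
\E\,\overline D_{H'}(w)\ge\Gamma_H(w)-\delta
\]
for some group $H'$ with the same shares, deadlines and joint law as $H$.
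\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\section{A Minimax-Optimal Policy}\label{sec:policy}

Time is divided into epochs. Epoch $k$ has $N_k$ slots and is divided into blocks of $W_k$ slots. In each epoch, flow $i$ has a fixed priority $\beta_i$. At the end of the epoch, the policy computes an \emph{allowance} $\psi_i$, which is the amount of drops attributed to flow $i$ and may be negative. A flow that drops more than its allowance gains priority.

\subsection{Virtual Queues}

Let $\ell_i(k)$ be the drops among the arrivals of flow $i$ in epoch $k$. Starting from $Z(1)=0$, set
\begin{equation}\label{eq:Z}
\beta_i(k)=\max\Big\{\epsilon_k,\frac{Z_i(k)}{\|Z(k)\|}\Big\},\qquad
Z_i(k+1)=\big[Z_i(k)+\ell_i(k)-\psi_i(k)\big]^+ .
\end{equation}
Here $\epsilon_k\in(0,1]$, the norm is Euclidean, and $0/0=0$.

We need two properties of the allowances, in every epoch and on every sample path. They involve an error $E_k\ge0$ and a constant $\kappa\ge1$. A superscript $b$ means that a plan is evaluated on the states of block $b$.
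\begin{itemize}
\item[(C1)] $\sum_{i\in\N}\beta_i\ell_i\le\sum_{i\in\N}\beta_i\psi_i+E_k$.
\item[(C2)] Let $H$ be any group, let $w\ne0$, and put $c_i=w_i/\beta_i$. Every $c$-feasible $W_k$-slot group plan $x$ satisfies
\[
\sum_{i\in H}w_i\psi_i\le\kappa\sum_b\sum_{i\in H}w_iD_i^b[x_i].
\]
\end{itemize}
Property (C1) controls the virtual queues, so that no flow drops much more than its allowance in the long run. Property (C2) limits what outsiders can do. They can move the priorities, but this only changes the multiplicities $c$ in the bound.

\subsection{Scheduling Within an Epoch}

Consider an epoch of $m$ blocks. In block $b$, each flow follows a plan $x_i^b$, which may observe the states of all flows. If the plans request more than $\alpha_\N$ in slot $t$, all transmissions in that slot are scaled by a common factor so that they fit, and the remainder is dropped. The price $p^b(t)$ is $r^{max}$ in such a slot and $0$ otherwise. After the block, flow $i$ is shown the affine function
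\begin{equation}\label{eq:f}
f_i^b(x_i)=D_i^b[x_i]+\frac1{\beta_i}\sum_tp^b(t)\big(R_i^b[x_i](t)-\alpha_i\big).
\end{equation}
Its allowance for the epoch is
\begin{equation}\label{eq:psi}
\psi_i=\min_{x_i}\sum_{b=1}^mf_i^b(x_i).
\end{equation}

The plans are chosen by online gradient descent \cite{zinkevich}. On a compact convex set, this deterministic algorithm has regret at most $C\sqrt m$ for every sequence of $m$ convex functions, where $C$ depends only on the diameter of the set and a bound on the gradients. If the block length is $j$ and all priorities are at least $1/j$, it gives
\begin{equation}\label{eq:ogd}
\sum_bf_i^b(x_i^b)\le\psi_i+C_j\sqrt m,
\end{equation}
where $C_j$ depends only on $j$ and the known system parameters.

Choose $m_j\ge1$ with $nC_j\sqrt{m_j}\le m_j$. In epoch $k$, let $j=j(k)$ be the largest integer with $j^2m_j\le k^{1/4}$, or $j=1$ if there is none. Use $m_j$ blocks, $W_k=j$ and $\epsilon_k=1/j$. This defines the policy $\boldsymbol{\pi^\star}$.

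\begin{prop}\label{prop:main}
The causal policy $\boldsymbol{\pi^\star}$ has the following properties.

(a) For every regular group $H$, whatever the other flows do, almost surely
\[
\overline D_H(w)\le\Gamma_H(w)\qquad\text{for all }w\in\mathbb{R}_+^H .
\]

(b) Fix any sample path and any flow $i$. Let $D_i^s(t)$ be the drops of any schedule for that flow, causal or not, with $R_i(t)\le\alpha_i$ in all slots. Then
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big(D_i(t)-D_i^s(t)\big)\le0 .
\]
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

By Propositions~\ref{prop:lower} and \ref{prop:main}(a), $\Gamma_H(w)$ is exactly the best guarantee that holds regardless of the number and behavior of the other flows. The guarantees of overlapping groups, and of different weights, do not conflict. By part (b), no flow, regular or not, has a higher long-run drop rate than under a static partition.

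\section{The Price of Isolation}\label{sec:price}

For a nonempty $G\subseteq H$ with indicator vector $\one_G$, let $P_G(w)=J(\one_G,w)$. This is the optimal drop rate of $G$ on a reserved slice of bandwidth $\alpha_G$, when the scheduler of the slice can observe $H$. Thus $P_H$ describes pooling among trusted flows, and $\sum_{i\in H}P_{\{i\}}$ describes a static partition.

For any regular traffic, the whole group is guaranteed the drop rate of its worst single subgroup, up to a logarithmic factor and an additive term.

\begin{prop}\label{prop:general}
Let $H$ be regular and $P^*=\max_{G\subseteq H}P_G(w)$. For every $\epsilon\in(0,1]$,
\[
P^*\le\Gamma_H(w)\le\Big(1+\ln\frac1\epsilon\Big)P^*+\epsilon\,\frac{h\|w\|_1(A^{max})^2}{\alpha_{min}r^{min}} .
\]
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:general}.
\end{IEEEproof}

Next, suppose that a flow may spend its share in whichever slots it likes, subject only to an average limit. It can then absorb its bursts and wait for good channel states. A large independent group is guaranteed this performance, up to a vanishing error per flow. No mixing condition over time is needed.

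\begin{prop}\label{prop:indep}
Let $H$ be a regular group of $h\ge2$ mutually independent flows. Suppose that each $i\in H$ has a plan that observes only flow $i$, drops $y_i$ packets per slot on average, and uses at most $\alpha_i$ bandwidth per slot on average. Then
\[
\Gamma_H(\one)\le\sum_{i\in H}y_i+O(\sqrt h\,\log h).
\]
The constant depends only on $A^{max}$, $r^{min}$, $r^{max}$, $\alpha_{min}$ and $\max_{i\in H} d_i$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:general}.
\end{IEEEproof}

For i.i.d.\ arrivals on a constant channel, the guarantee does not grow with $h$ at all. Part (b) below treats flows that send at exactly their contracted rates, a regime also examined in the simulations of \cite{prasad}.

\begin{prop}\label{prop:free}
Suppose that $r_i(t)\equiv1$ and $d_i=d$ for $i\in H$. Suppose that the arrival processes of $H$ are mutually independent and i.i.d.\ over time, with $\E A_i\le\alpha_i$ and $\mathrm{Var}\,A_i\le\gamma\alpha_i$. Put $\rho=A^{max}/\alpha_{min}$ and $\sigma=\rho(4\ln d+10)$.

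(a) If $d>1+\sigma$, then
\[
\Gamma_H(\one)\le\frac{\gamma}{2(d-1-\sigma)}+\frac{\alpha_{min}}{4d^2}.
\]

(b) If $\E A_i=\alpha_i$ and $\mathrm{Var}\,A_i=\gamma\alpha_i>0$ for all $i\in H$, then every nonempty $G\subseteq H$ has
\[
P_G(\one)\ge\frac{\gamma}{2(d-1+\rho)} .
\]
Consequently, as $d\to\infty$,
\[
\frac{\Gamma_H(\one)}{P_H(\one)}=1+O\Big(\frac{\log d}d\Big),\qquad
\frac{\sum_{i\in H}P_{\{i\}}(\one)}{\Gamma_H(\one)}=h\Big(1-O\Big(\frac{\log d}d\Big)\Big).
\]
The constants depend only on $\rho$ and $\alpha_{min}/\gamma$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:free}.
\end{IEEEproof}

In the setting of (b), the group does asymptotically as well as if the operator had identified it and reserved a slice for it. Its $h$ members together drop about as much as one of them would under a static partition.

\noindent\textbf{Remark}: \textit{GPS has no such guarantee. If permanently backlogged outsiders hold a total share $\Lambda$, then GPS gives flow $i\in H$ at most $\alpha_i(1+\alpha_H/\Lambda)$ in each slot. The drop rate of $H$ is then at least $\sum_iP_{\{i\}}(\one)-\alpha_H^2/\Lambda$, which tends to the static rate as $\Lambda$ grows.}

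\section{A Single-Queue Policy}\label{sec:fifo}

The dimension of a plan is exponential in the block length and in $n$, so $\boldsymbol{\pi^\star}$ is not practical. We now give a simple policy for the case $r_i(t)=r(t)$ and $d_i=d$ for all $i\in\N$. Fix positive integers $L$ and $d'$ with
\[
(1+Ld')\,r^{max}\le d\,r^{min}.
\]
The policy $\boldsymbol{\pi^f}$ uses \eqref{eq:Z} with $\epsilon_k=2^{1-L}$ and $N_k=W_k=\lceil k^{1/4}\rceil$. During an epoch, flow $i$ belongs to class $l(i)=L+\lceil\log_2\beta_i\rceil\in\{1,\dots,L\}$.

All admitted packets join one FIFO queue, served at rate $\alpha_\N r(t)$. Define the thresholds
\[
B_l=\alpha_\N r^{max}(1+ld'),\qquad l=0,\dots,L .
\]
After service in each slot, arrivals are examined in decreasing order of class. Those of class $l$ are admitted while the backlog is below $B_l$, and the rest are dropped. Since $B_L\le\alpha_\N r^{min}d$, every admitted packet meets its deadline.

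To define the allowances, split the slots of the epoch that end with backlog above $B_{l-1}$ into maximal runs. For each run that contains a drop from a class $l$ or higher, take the interval from its first slot to its last such drop. Let $\mathcal I_l$ be the set of these intervals. Put $g_1=2^{1-L}$ and $g_l=2^{l-1-L}$ for $l\ge2$. With $A_i(I)$ and $r(I)$ denoting sums over $I$, set
\begin{equation}\label{eq:psif}
\psi_i=\frac1{\beta_i}\sum_{l=1}^Lg_l\sum_{I\in\mathcal I_l}\Big(A_i(I)\,\mathbb{I}\{l\le l(i)\}-\alpha_i\big(r(I)+d'r^{max}\big)\Big).
\end{equation}
These sums can be maintained with $O(nL)$ operations per slot.

\begin{prop}\label{prop:fifo}
Suppose that all flows have the same channel and the deadline $d$. Let $\Gamma'_H$ be the replication value for the deadline $d'$. Under $\boldsymbol{\pi^f}$, the following hold.

(a) For every regular group $H$, whatever the other flows do, almost surely
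\[
\overline D_H(w)\le2\,\Gamma'_H(w)+2^{2-L}nA^{max}\|w\|_1\qquad\text{for all }w\in\mathbb{R}_+^H .
\]

(b) On every sample path and for every $T$, the total $\sum_{t\le T}\sum_{i\in\N}D_i(t)$ is at most that of any schedule with bandwidth $\alpha_\N$ and deadline $d'$, causal or not.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:fifo}.
\end{IEEEproof}

For example, let $r^{min}=r^{max}=1$, $L=\lceil\log_2(4n^2d)\rceil$ and $d'=\lfloor(d-1)/L\rfloor$. Once $d'$ exceeds a constant depending on $\rho$, every group as in Proposition~\ref{prop:free} has total drop rate $O(\log(nd)/d)$. In the setting of part (b) of that proposition, a static partition has total drop rate of order $h/d$.

\section{Conclusion and Future Work}\label{sec:end}

We determined the best long-run drop rate that can be promised to a stationary ergodic group against any number of arbitrary outsiders, and attained it for all groups with one policy. For the independent, critically loaded flows of Proposition~\ref{prop:free}(b), this protection costs asymptotically none of the multiplexing gain.

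Three questions remain. First, the lower bound may use many outsiders, and better guarantees may be possible when their total share is small. Second, we do not know whether an efficient policy attains $\Gamma_H$ exactly, or how fast it can be approached. Third, our protected groups have exogenous traffic. Protecting sources that react to drops would require a different benchmark.

\appendices
\section{}

We use the following fact without comment. By stationarity, repeating a group plan on consecutive blocks preserves its cost and feasibility. Hence finitely many plans can be given a common length, as large as we wish.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Condition \eqref{eq:feas} is unchanged when $c$ is scaled. Let $M=\max_{i\in H}\max\{\alpha_i,d_iA^{max}/r^{min}\}$, so that $|R_i[x_i](t)-\alpha_i|\le M$ for every plan.

\begin{lem}\label{lem:thin}
Let $\|c\|_1=\|c'\|_1=1$, $\eta\in(0,1)$ and $\|c-c'\|_1\le\eta\alpha_{min}/M$. If $x$ is $c$-feasible, then $(1-\eta)x$ is $c'$-feasible, and its cost is larger by at most $\eta\|w\|_1A^{max}$.
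\end{lem}
\begin{IEEEproof}
Writing $R_i=R_i[x_i](t)$, we have
\[
\sum_ic'_i\big((1-\eta)R_i-\alpha_i\big)=(1-\eta)\sum_ic'_i(R_i-\alpha_i)-\eta\sum_ic'_i\alpha_i\le M\|c-c'\|_1-\eta\alpha_{min}\le0 .
\]
The additional drops are at most a fraction $\eta$ of the arrivals.
\end{IEEEproof}

Thus $J(\cdot,w)$ is continuous on the simplex, and some vector $c$ of positive integers has $J(c,w)\ge\Gamma_H(w)-\delta$. Form the system with $c_i$ copies of each flow $i\in H$. Copies have the same share, deadline and realized states. Any group $H'$ containing exactly one copy of each flow has the law of $H$.

Fix a causal policy. Average its decisions in the first $T$ slots over its internal randomness and over the copies of each flow. The result is a $c$-feasible $T$-slot group plan. Cutting off at slot $T$ adds at most $d_iA^{max}$ drops to flow $i$. Therefore the average over all choices of $H'$ of
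\[
\E\,\frac1T\sum_{t=1}^T\sum_{i\in H'}w_iD_i(t)
\]
is at least $J(c,w)-O(1/T)$. There are finitely many choices, so one of them satisfies this bound for infinitely many $T$. The variables are bounded, and the reverse Fatou lemma gives $\E\overline D_{H'}(w)\ge J(c,w)$.\hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

The next two lemmas apply to any policy that uses \eqref{eq:Z}, satisfies (C1) and (C2), and has
\begin{equation}\label{eq:growth}
W_k\to\infty,\qquad N_k=O(k^{1/4}),\qquad\|\psi(k)\|=O(k^{1/4}).
\end{equation}
Let $T_K=\sum_{k\le K}N_k$. Since $N_{K+1}=o(T_K)$, it suffices to compute time averages at the times $T_K$.

\begin{lem}\label{lem:queue}
Put $e_k=E_k+\kappa n\epsilon_kA^{max}N_k$. On every sample path and for every $i$,
\[
\sum_{k\le K}\big(\ell_i(k)-\psi_i(k)\big)\le\sum_{k\le K}e_k+O(K^{3/4}).
\]
\end{lem}
\begin{IEEEproof}
Applying (C2) to $H=\{i\}$ and the plan $0$ gives $\psi_i\le\kappa A^{max}N_k$. Let $z=Z(k)/\|Z(k)\|$. Then $0\le\beta_i-z_i\le\epsilon_k$. Together with (C1) and $\ell_i\ge0$, this gives
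\[
z\cdot(\ell-\psi)=\beta\cdot(\ell-\psi)+(\beta-z)\cdot(\psi-\ell)\le e_k .
\]
With $v_k=\|\ell(k)-\psi(k)\|$, it follows that
\[
\|Z(k+1)\|^2\le\|Z(k)\|^2+2e_k\|Z(k)\|+v_k^2\le\big(\|Z(k)\|+e_k\big)^2+v_k^2 .
\]
The triangle inequality gives $\sqrt{(a+b)^2+v^2}\le a+\sqrt{b^2+v^2}$ for $a\ge0$. By induction,
\[
\|Z(K+1)\|\le\sum_{k\le K}e_k+\Big(\sum_{k\le K}v_k^2\Big)^{1/2}.
\]
The last term is $O(K^{3/4})$ by \eqref{eq:growth}. Finally, \eqref{eq:Z} implies $\sum_{k\le K}(\ell_i(k)-\psi_i(k))\le Z_i(K+1)$.
\end{IEEEproof}

\begin{lem}\label{lem:ergodic}
Let $H$ be regular and fix $w\neq0$. Outside a null event determined by the states of $H$,
\[
\limsup_{K\to\infty}\frac1{T_K}\sum_{k\le K}\sum_{i\in H}w_i\psi_i(k)\le\kappa\,\Gamma_H(w).
\]
\end{lem}
\begin{IEEEproof}
Fix $\delta>0$ and put $a=\|w\|_1A^{max}$. By Lemma~\ref{lem:thin} and compactness of the simplex, there are finitely many group plans $x^q$, each of cost at most $\Gamma_H(w)+\delta$, such that for every $c$ one of them is $c$-feasible. Give them a common length $\tau$.

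Let $F_q(s)$ be $1/\tau$ times the weighted drops of $x^q$ when it is run on slots $s,\dots,s+\tau-1$. Then $0\le F_q(s)\le a$ and $\E F_q(s)\le\Gamma_H(w)+\delta$. By the ergodic theorem and bounded convergence, there is an integer $\nu$ for which
\[
\overline F(s)=\max_q\frac1\nu\sum_{u=0}^{\nu-1}F_q(s+u)
\qquad\text{satisfies}\qquad\E\overline F(s)\le\Gamma_H(w)+2\delta .
\]

Consider epoch $k$. Choose $q$ such that $x^q$ is $c$-feasible for $c_i=w_i/\beta_i(k)$. For each offset $o\in\{0,\dots,\tau-1\}$, define a $W_k$-slot plan as follows. It skips $o$ slots, runs $x^q$ on as many consecutive complete windows of $\tau$ slots as fit, and drops all other arrivals. Let $x$ be the average of these $\tau$ plans. It is $c$-feasible.

Each window of $\tau$ slots inside a block is used by exactly one offset, and each offset leaves out at most $2\tau$ slots. Hence
\[
\sum_{i\in H}w_iD_i^b[x_i]\le\sum_{s\in\text{block }b}F_q(s)+2\tau a .
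\]
Over the slots of the epoch, we also have $\sum_sF_q(s)\le\sum_s\overline F(s)+\nu a$. The number of blocks, and hence of epochs, up to time $T_K$ is $o(T_K)$. So (C2) gives
\[
\sum_{k\le K}\sum_{i\in H}w_i\psi_i(k)\le\kappa\sum_{s\le T_K}\overline F(s)+o(T_K).
\]
The right side involves neither the priorities nor the outsiders. Apply the ergodic theorem to $\overline F$, and let $\delta\to0$ along a sequence.
\end{IEEEproof}

We now verify the hypotheses for $\boldsymbol{\pi^\star}$, with $\kappa=1$.

\emph{Property (C1).} In an overloaded slot, scaling removes $\sum_i(R_i^b[x_i^b](t)-\alpha_i)$ units of bandwidth. Each unit carried at most $r^{max}$ packets, and $\beta_i\le1$. In every slot, the $\beta$-weighted drops caused by scaling are therefore at most $p^b(t)\sum_i(R_i^b[x_i^b](t)-\alpha_i)$. By \eqref{eq:f} and \eqref{eq:ogd},
\[
\sum_i\beta_i\ell_i\le\sum_i\beta_i\sum_bf_i^b(x_i^b)\le\sum_i\beta_i\psi_i+m_j .
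\]
So (C1) holds with $E_k=N_k/j(k)$.

\emph{Property (C2).} Substitute the given plans $x_i$ into \eqref{eq:psi}. This yields
\[
\sum_{i\in H}w_i\psi_i\le\sum_b\sum_{i\in H}w_iD_i^b[x_i]+\sum_b\sum_tp^b(t)\sum_{i\in H}\frac{w_i}{\beta_i}\big(R_i^b[x_i](t)-\alpha_i\big).
\]
The last term is nonpositive by \eqref{eq:feas}.

\emph{Growth.} We have $j(k)\to\infty$ and $|\psi_i|\le N_k(A^{max}+\alpha_ir^{max}/\epsilon_k)$. Also $N_k/\epsilon_k=j^2m_j=O(k^{1/4})$. Thus \eqref{eq:growth} holds, and $\sum_{k\le K}e_k=o(T_K)$.

Since $T_K\ge K$, Lemmas~\ref{lem:queue} and \ref{lem:ergodic} prove (a) for all rational $w$ simultaneously. Both sides of (a) are Lipschitz in $w$, so it holds for all $w$.

For (b), apply (C2) to $H=\{i\}$ and the plan that serves the oldest unexpired packets with bandwidth up to $\alpha_i$. This is the earliest-deadline-first rule. By the usual exchange argument, it maximizes the amount of a block's arrivals sent within the block, for every sequence of states. Its drops in a block are therefore at most $\sum_tD_i^s(t)+d_iA^{max}$, where the sum is over that block. There are $o(T_K)$ blocks, and Lemma~\ref{lem:queue} completes the proof.\hfill\IEEEQED

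\subsection{Proofs of Propositions~\ref{prop:general} and \ref{prop:indep}}\label{app:general}

The lower bound in Proposition~\ref{prop:general} holds by definition. For the upper bound, put $\eta=\epsilon hA^{max}/(\alpha_{min}r^{min})$, so that the additive term is $\eta\|w\|_1A^{max}$. The claim is trivial if $\eta\ge1$, so assume $\eta<1$.

For each nonempty $G\subseteq H$, take a $\one_G$-feasible plan $x^G$ of cost at most $P^*+\delta$. Give these plans a common length $W$. Fix $c$ with $\max_ic_i=1$, and let $G(\theta)=\{i:c_i\ge\max(\theta,\epsilon)\}$ for $\theta\in(0,1]$. For flows with $c_i\ge\epsilon$, define
\begin{equation}\label{eq:mix}
x_i=\frac1{c_i}\int_0^{c_i}x_i^{G(\theta)}\,d\theta .
\end{equation}
Then
\[
\sum_{c_i\ge\epsilon}c_i\big(R_i[x_i](t)-\alpha_i\big)=\int_0^1\sum_{i\in G(\theta)}\big(R_i[x_i^{G(\theta)}](t)-\alpha_i\big)\,d\theta\le0 .
\]
The cost of these flows is
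\[
\int_0^1\sum_{i\in G(\theta)}\frac{w_i\,\E D_i[x_i^{G(\theta)}]}{c_iW}\,d\theta\le(P^*+\delta)\int_0^1\frac{d\theta}{\max(\theta,\epsilon)}=(P^*+\delta)\Big(1+\ln\frac1\epsilon\Big).
\]
Multiply their plans by $1-\eta$. This adds at most $\eta\|w\|_1A^{max}$ to the cost and leaves slack at least $\eta\alpha_{min}$ in \eqref{eq:feas}.

Let each remaining flow send all its packets in the slot after their arrival. These flows add at most $\epsilon hA^{max}/r^{min}=\eta\alpha_{min}$ to the left side of \eqref{eq:feas}, and $O(1/W)$ to the cost. Letting $W\to\infty$ and $\delta\to0$ proves Proposition~\ref{prop:general}.

For Proposition~\ref{prop:indep}, average each given plan over its offsets, as in Lemma~\ref{lem:ergodic}. This produces $W$-slot plans with drop rates at most $y_i+O(1/W)$. In each slot, their bandwidths $R_i$ are independent, satisfy $\E R_i\le\alpha_i$, and lie in $[0,M']$, where $M'=\max_id_iA^{max}/r^{min}$.

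Obtain $x^G$ by scaling down the transmissions of $G$ whenever they need more than $\alpha_G$. The additional drops per slot have mean at most
\[
r^{max}\,\E\Big[\sum_{i\in G}(R_i-\E R_i)\Big]^+\le r^{max}M'\sqrt h .
\]
Now repeat the preceding construction with these plans, $w=\one$ and $\epsilon=h^{-2}$. Since \eqref{eq:mix} is a convex combination, the original drops of each flow are counted once. Only the additional drops acquire the factor $1+\ln(1/\epsilon)$. The term $\eta hA^{max}$ is $O(1)$, and the claim follows.\hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:free}}\label{app:free}

A \emph{threshold queue} is an initially empty FIFO queue with thresholds $B_0<B_1<\cdots$ and service $C(t)\le B_0$. After service in each slot, it examines arrivals in decreasing order of class, and admits class $l\ge1$ while the backlog is below $B_l$.

Let $Q(t)$ be the backlog at the end of slot $t$. Put $U_l(t)=[Q(t)-B_{l-1}]^+$ and $\Delta_l=B_l-B_{l-1}$. Let $a_l(t)$ and $Y_l(t)$ be the total arrivals and drops of classes $l$ and higher.

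\begin{lem}\label{lem:threshold}
For every $l\ge1$,
\[
U_l(t)\le\big[U_l(t-1)+a_l(t)-Y_l(t)-C(t)\big]^+ .
\]
Moreover, $Y_l(t)>0$ implies $U_l(t)\ge\Delta_l$.
\end{lem}
\begin{IEEEproof}
After classes $l$ and higher have been examined, the backlog is $Q'=[Q(t-1)-C(t)]^++a_l(t)-Y_l(t)$. Lower classes cannot raise it above $\max\{Q',B_{l-1}\}$, so $U_l(t)=[Q'-B_{l-1}]^+$. Since $C(t)\le B_{l-1}$,
\[
[Q(t-1)-C(t)]^+-B_{l-1}\le U_l(t-1)-C(t).
\]
This proves the first claim. A drop from class $l$ or higher requires a backlog of at least $B_l$, which proves the second.
\end{IEEEproof}

\emph{Part (a).} Fix $c$ with $\max_ic_i=c_{i^*}=1$, and let $C=\sum_ic_i\alpha_i\ge\alpha_{min}$. Flows with $c_i=0$ are unconstrained and need not drop anything. Feed the weighted arrivals $c_iA_i(t)$ of the others into a threshold queue with service $C$. Flow $i^*$ forms class $1$. Any other flow has the class $l\ge2$ for which $2^{1-l}<c_i\le2^{2-l}$. Set
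\[
B_0=C,\quad\Delta_1=(d-1-\sigma)C,\quad\theta_l=\frac{2^{l-2}}{\rho C},\quad\Delta_l=\frac{\ln(1+4^ld^2)}{\theta_l}\quad(l\ge2).
\]
Then
\[
\sum_{l\ge2}\Delta_l\le\rho C\sum_{l\ge2}2^{2-l}\big(2\ln d+(2l+1)\ln2\big)=\rho C(4\ln d+14\ln2)\le\sigma C .
\]
So the backlog never exceeds $dC$, and all admitted packets meet the deadline. The first $W$ slots of this schedule form a $c$-feasible plan, with $O(1)$ extra drops at the end. It remains to bound the drop rate of the schedule.

Let $\phi\ge0$ be convex and differentiable with $\phi(0)=0$, and let $\xi(t)\ge a_l(t)-C$. We claim that
\begin{equation}\label{eq:phi}
\phi(U_l(t))+\phi'(\Delta_l)\,Y_l(t)\le\phi\big(U_l(t-1)+\xi(t)\big).
\end{equation}
If $Y_l(t)=0$, this follows from Lemma~\ref{lem:threshold}, because $\phi$ is nondecreasing on $[0,\infty)$ and $\phi([u]^+)\le\phi(u)$. Otherwise, the lemma gives $U_l(t)\ge\Delta_l$ and $U_l(t)+Y_l(t)\le U_l(t-1)+\xi(t)$, and \eqref{eq:phi} follows by convexity.

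For $l=1$, take $\phi(u)=u^2$ and $\xi=a_1-\E a_1$. The variable $\xi(t)$ is independent of the past, and its variance is at most $\gamma\sum_ic_i^2\alpha_i\le\gamma C$. Take expectations in \eqref{eq:phi} and sum over time. The time average of $\E Y_1$ is at most
\[
\frac{\gamma C}{2\Delta_1}=\frac{\gamma}{2(d-1-\sigma)} .
\]
Since $c_{i^*}=1$, this bounds the drop rate of flow $i^*$.

For $l\ge2$, flow $i^*$ does not contribute to $a_l$, so $\E a_l\le C-\alpha_{min}$. Take $\xi=a_l-\E a_l-\alpha_{min}$ and $\phi(u)=e^{\theta_lu}-1-\theta_lu$. Every flow that contributes to $a_l$ has $0\le\theta_lc_iA_i\le\alpha_{min}/C\le1$. Independence and the bound $e^u\le1+u+u^2$ on $[0,1]$ give
\[
\ln\E e^{\theta_la_l}\le\theta_l\,\E a_l\,(1+\alpha_{min}/C)\le\theta_l(\E a_l+\alpha_{min}).
\]
Thus $\E e^{\theta_l\xi}\le1$, and hence $\E\phi(u+\xi)\le\phi(u)+\theta_l\alpha_{min}$. By \eqref{eq:phi}, the time average of $\E Y_l$ is at most
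\[
\frac{\alpha_{min}}{e^{\theta_l\Delta_l}-1}=\frac{\alpha_{min}}{4^ld^2}.
\]
The unweighted drops of class $l$ are at most $2^{l-1}Y_l$. Their rates sum over $l\ge2$ to at most $\alpha_{min}/(4d^2)$. Since $c$ was arbitrary, (a) follows.

\emph{Part (b).} Put $C=\alpha_G$ and $a(t)=\sum_{i\in G}A_i(t)$. For a schedule on the slice of $G$, let $F(t)$ be the amount that arrives by slot $t$ and is eventually sent. The deadline implies
\[
F(t)\le\min\Big\{F(t-1)+a(t),\ \min_{0\le s<t}\big[F(s)+(t-s-1+d)C\big]\Big\}.
\]
A FIFO queue that admits packets up to a backlog of $dC$ attains equality, since its backlog is $Q(t)=\max_{s<t}[F(t)-F(s)-(t-s-1)C]$. By induction on $t$, this queue minimizes the cumulative drops.

Let $Y(t)$ be its drops. Put $U(t)=[Q(t)-C]^+$, $b=(d-1)C$ and $\xi(t)=a(t)-C$. Then
\[
U(t-1)+\xi(t)=U(t)+Y(t)-I(t),
\]
where $I(t)=[-U(t-1)-\xi(t)]^+$. Here $Y(t)>0$ implies $U(t)=b$, and $I(t)>0$ implies $U(t)=0$. Both $Y(t)$ and $I(t)$ are at most $\rho C$, and they are not both positive. Squaring gives
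\[
(U(t-1)+\xi(t))^2\le U(t)^2+2bY(t)+\rho C\,\big(Y(t)+I(t)\big).
\]
The variable $\xi(t)$ has mean $0$ and variance $\gamma C$, and $U$ is bounded. So the time averages of $\E Y$ and $\E I$ differ by $o(1)$, and the drop rate is at least
\[
\frac{\gamma C}{2b+2\rho C}=\frac{\gamma}{2(d-1+\rho)} .
\]
The two ratios follow from this bound, part (a), and $P_G(\one)\le\Gamma_H(\one)$.\hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:fifo}}\label{app:fifo}

The queue of $\boldsymbol{\pi^f}$ is a threshold queue with $\Delta_l=\alpha_\N d'r^{max}$. For an interval $I$, write $S(I)=r(I)+d'r^{max}$. Note that
\begin{equation}\label{eq:round}
\beta_i\le\sum_{l\le l(i)}g_l=2^{l(i)-L}\le2\beta_i,\qquad\sum_{l=1}^Lg_l=1 .
\end{equation}

\emph{Property (C1).} Let $I=[s,t]\in\mathcal I_l$. Then $U_l>0$ throughout $I$, and $U_l(t)\ge\Delta_l$. Summing the inequality of Lemma~\ref{lem:threshold} over $I$ gives
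\begin{equation}\label{eq:int}
Y_l(I)\le a_l(I)-\alpha_\N S(I)+U_l(s-1).
\end{equation}
The last term is $0$ unless $I$ starts in the first slot of the epoch, in which case it is at most $B_L$. The intervals of $\mathcal I_l$ contain all drops of classes $l$ and higher in the epoch. By \eqref{eq:round}, \eqref{eq:int} and \eqref{eq:psif},
\[
\sum_i\beta_i\ell_i\le\sum_lg_l\sum_{I\in\mathcal I_l}Y_l(I)\le\sum_i\beta_i\psi_i+B_L .
\]

\emph{Property (C2).} We verify it with $\kappa=2$ for plans with deadline $d'$. Let $x$ be such a plan, $c$-feasible for $c_i=w_i/\beta_i$. Let $y_i(I)$ be its drops among the arrivals of flow $i$ in $I$. The other arrivals in $I$ are sent during $I$ or in the next $d'$ slots. Hence \eqref{eq:feas} gives
\[
\sum_{i\in H}c_i\big(A_i(I)-y_i(I)\big)\le S(I)\sum_{i\in H}c_i\alpha_i .
\]
The terms on the left are nonnegative, so we may keep only those with $l(i)\ge l$. Substituting in \eqref{eq:psif}, and using that the intervals of each $\mathcal I_l$ are disjoint, we obtain
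\[
\sum_{i\in H}w_i\psi_i\le\sum_lg_l\sum_{I\in\mathcal I_l}\ \sum_{i\in H:\,l(i)\ge l}c_iy_i(I)\le\sum_{i\in H}c_i2^{l(i)-L}D_i[x_i]\le2\sum_{i\in H}w_iD_i[x_i].
\]

Since $|\psi_i|=O(N_k)$, condition \eqref{eq:growth} holds. In Lemma~\ref{lem:queue} we have $e_k=B_L+2^{2-L}nA^{max}N_k$, and $KB_L=o(T_K)$. Lemma~\ref{lem:ergodic}, applied to plans with deadline $d'$, then proves (a) for rational $w$. Continuity extends it to all $w$.

For (b), form the intervals for $l=1$ over $[1,T]$, ignoring the epoch boundaries. Inequality \eqref{eq:int} still holds, because $a_1$ and $Y_1$ count all flows whatever their classes. Its last term is now always $0$. Any schedule with deadline $d'$ drops at least $a_1(I)-\alpha_\N S(I)$ of the arrivals in $I$. Summing over the intervals proves (b).\hfill\IEEEQED

\end{document}
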